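# WHEN MARGINAL MOMENTS SUFFICE FOR GAUSSIAN APPROXIMATION OF MAXIMA OF SELF-NORMALIZED SUMS

Claude

*Autonomous unpublished manuscript*

For which correlation matrices do bounded marginal $q$th moments guarantee Gaussian approximation of the maximum of self-normalized sums? We give two necessary and sufficient conditions, for iid observations and classes of matrices closed under taking principal submatrices. In polynomial dimension, with any $q>2$ and no restriction on dependence, the worst-case error is polynomially small exactly when an explicit convex program has polynomially small value on the highly correlated submatrices. In unrestricted dimension, with $2<q\le3$ and a Berman-type condition on long-range correlations, the Cramér-type conjecture of Qiu, Chen and Shao (2025) holds over its full range exactly when correlation neighborhoods satisfy a scale-invariant covering condition by Hilbert–Schmidt ellipsoids. The first criterion yields the critical rank $n^{1-2/q}$. The second shows that the conjecture holds for a Matérn kernel on $\mathbb R^d$, uniformly over all finite designs, if and only if its smoothness exceeds $d/2$.

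*MSC2020 subject classifications.* Primary 60F05, 60F10; secondary 62E20, 60G60.

*Keywords and phrases.* Gaussian approximation, self-normalization, moderate deviations, Hilbert–Schmidt ellipsoid, random field.

## 1. Introduction

Let $X_1,\ldots,X_n$ be iid centered vectors in $\mathbb R^p$ whose covariance $R$ has unit diagonal, and let $Z\sim N(0,R)$. With $0/0=0$, put

$$U_j=\frac{\sum_iX_{ij}}{(\sum_iX_{ij}^2)^{1/2}},\qquad M=\max_jU_j,\qquad H=\max_jZ_j. \tag{1.1}$$

Fix $q>2$ and $b>\mathbb E|Z_1|^q$. The law of $X_1$ is *admissible* for $R$ if $\max_j\mathbb E|X_{1j}|^q\le b$. It may depend on $n$. We write $d_{\rm K}$ for the Kolmogorov distance and $\overline\Phi$ for the standard normal tail.

For $p=1$ and $q\le3$, the theory of Shao (1999) and Jing, Shao and Wang (2003) gives

$$\sup_{0\le x\le x_n}\left|\frac{\mathbb P(M>x)}{\mathbb P(H>x)}-1\right|\longrightarrow0\qquad\text{whenever }x_n=o(n^{1/2-1/q}). \tag{1.2}$$

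Qiu, Chen and Shao (2025) proved (1.2) for $R=I_p$, uniformly in $p$, and conjectured it for all $R$. W. B. Wu (2026) disproved this by hiding rare large observations behind correlations that tend to one. Chernozhukov and Chetverikov (2026) proved (1.2) when off-diagonal correlations stay bounded away from $+1$. Su and Zhao (2026) found the exact order of the worst-case error over rectangles in terms of $n$, $p$ and this correlation gap. Without a gap, their error vanishes exactly when $p=o(n^{q/2-1})$. Chang et al. (2025) and Wu, Guo and Zhou (2026) give bounds involving moments of $\max_j|X_{1j}|$.

The gap and the dimension do not determine whether marginal moments suffice for a given correlation structure. A finely sampled random field has a vanishing gap and very many coordinates, yet it can behave well. We identify the features of $R$ that matter, for *hereditary* classes, meaning classes that contain the principal submatrices of their members.

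The first feature is the value of a convex program:

$$\kappa_n(R)=\inf\Big\{\operatorname{tr}(SR)+n^{1-q/2}\sum_j\mu_j:\ u'Su+\sum_j\mu_j|u_j|^q\ge1\text{ for all }\|u\|_\infty=1\Big\}, \tag{1.3}$$

where $S\succeq0$ and $\mu_j\ge0$. In polynomial dimension, a polynomial rate of approximation is equivalent to polynomial decay of $\kappa_n$ on the highly correlated members of the class (Theorem 3.1).

The second is geometric. Regard the coordinates as unit vectors with Gram matrix $R$, and assume $q\le3$ and the long-range condition (3.2). Then (1.2) holds uniformly in dimension if and only if, for each $\varepsilon>0$, every ball of radius $r\le1$ in this set of vectors is covered by boundedly many translates of one ellipsoid whose squared semiaxes sum to at most $\varepsilon^2r^2$ (Theorem 3.3).

Both criteria say that rare large observations inside a small neighborhood of coordinates are the only obstruction. When a criterion fails, duality produces such observations without changing the covariance. This generalizes Wu's construction. When it holds, we treat each neighborhood as one coordinate and replace rows by Gaussian rows with a multiplicative error.

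Several ingredients come from earlier work. Smooth maxima are standard in this subject (Chernozhukov, Chetverikov and Kato, 2013). Counts of nearly maximal coordinates under a gap appear in Su and Zhao (2026) and Chernozhukov and Chetverikov (2026). The bounded effect of one observation on a self-normalized sum is used by Su and Zhao (2026) and Wu, Guo and Zhou (2026). The program (1.3) is modeled on the domination theorem of Pietsch (1967), and Hilbert–Schmidt ellipsoids go back to Sazonov (1958).

Section 2 develops the comparison and the construction, and Section 3 proves the two characterizations. Section 4 treats stationary fields. Section 5 covers absolute maxima, Student statistics and sign flips. Positive constants $c,C$ may change from line to line.

## 2. Cells and planted rows

Write $R$ as the Gram matrix of a set $T$ of unit vectors spanning $\mathbb R^m$. Repeated coordinates are almost surely equal and may be dropped. Then $X_{it}=\langle t,\zeta_i\rangle$ and $Z_t=\langle t,G\rangle$, where $\zeta_i$ is centered with identity covariance and $G$ is standard Gaussian. Let $M_A,H_A$ be the maxima over $A\subset T$, and put

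$$B(t,r)=\{s\in T:|s-t|\le r\},\qquad V_t^2=n^{-1}\sum_iX_{it}^2.$$

We use Gaussian concentration and the inequalities of Sudakov and Dudley; see Ledoux and Talagrand (1991). Adding a point to $A$ raises $\mathbb EH_A$ by less than one. Also,

$$\mathbb P(H>x-h)\le e^{h(1+x_+)}\,\mathbb P(H>x),\qquad h\ge0. \tag{2.1}$$

Indeed, given the part of $G$ orthogonal to $t$, the event that $t$ is the maximizer has the form $\{Z_t>m_t\}$. Hence $\mathbb P(H>x)/\overline\Phi(x)=\sum_t\mathbb E\overline\Phi(x\vee m_t)/\overline\Phi(x)$ is nondecreasing, and the normal hazard rate is at most $1+x_+$.

For Gaussian rows and $u\ge1$, the matrix deviation inequality of Liaw et al. (2017) gives

$$\mathbb P\Big(\max_t|V_t-1|>C(\mathbb EH+u)/\sqrt n\Big)\le2e^{-u^2}. \tag{2.2}$$

Fix $x\ge1$. A *state* is a pair $z=(s,Q)$ consisting of a vector and a symmetric matrix. Put $z\oplus v=(s+v,Q+vv')$. The state of the sample is obtained from zero by adding the vectors $\zeta_i/\sqrt n$ in this way. Define

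$$\Lambda_A(z)=\max_{t\in A,\ 0\le\lambda\le2x}\{\lambda\langle t,s\rangle-\lambda^2t'Qt/2\}.$$

Since $y-y^2/2\le1/2$, we have $\Lambda_A(z\oplus v)\le\Lambda_A(z)+1/2$ for every $v$. At the state of the sample,

$$\{M>x,\ \min_tV_t\ge1/2\}\subset\{\Lambda_T>x^2/2\}\subset\{M>x\}. \tag{2.3}$$

For the first inclusion take $\lambda=x/V_t$. For the second, maximize over all $\lambda\ge0$.

Let $\sigma(y)=y^2\wedge y^3$. Call $\Psi_A$ a *$(\gamma,\omega)$-smoothing* if $|\Psi_A-\Lambda_A|\le\gamma$ and, for each $z$, there are a linear form $P_1$, a quadratic form $P_2$ and functions $0\le e\le\theta$ of $v$ such that

$$\begin{gathered}|P_1|\le\theta,\qquad|P_2|\le\theta^2,\qquad n\,\mathbb E\{\sigma(\theta)+e^2\}\le\omega,\\ |\Psi_A(z\oplus v)-\Psi_A(z)-P_1-P_2|\le\theta^3+e^2\quad\text{if }\theta\le1.\end{gathered} \tag{2.4}$$

The expectation bound is required both for $v=\zeta_1/\sqrt n$ and for $v=G/\sqrt n$. Finally, for a partition of $T$ into cells $A$, define the weighted number of nearly maximal cells by

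$$\Gamma=\sum_A\exp\{-\beta x\,[(x\vee H)-(H_A)_+]\}.$$

**LEMMA 2.1 (Comparison).** *Let $x,\beta,K\ge1$ and $0<\gamma\le1/10$. There are an absolute constant $c_0$ and constants $c,C$ depending only on $\beta$ with the following property. Suppose that*

(a) *$\mathbb E\Gamma\le K\,\mathbb P(H>x)$;*

(b) *every cell has a $(\gamma,\omega)$-smoothing with $\omega\le c\gamma^{c_0}$;*

(c) *$\mathbb P(\min_tV_t<1/2)\le\gamma\overline\Phi(x)$ and $x^2\{\mathbb EH+x+\log(1/\gamma)\}\le c\gamma\sqrt n$.*

*Then $|\mathbb P(M>x)/\mathbb P(H>x)-1|\le CK\gamma$.*

PROOF. Let $\chi$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. For $s_0\in\{2\gamma,-\gamma\}$, put $u_A=\Psi_A(z)-x^2/2+s_0$ and

$$Y=\sum_Ae^{2\beta u_A},\qquad N=\sum_A\chi(u_A/\gamma)e^{2\beta u_A},\qquad D=\gamma+N+\gamma^2Y.$$

Our test functions are $F^-=N/D$ and $F^+=(N+\gamma^2Y)/D$. Both lie in $[0,1]$. The weights $\pi_A=e^{2\beta u_A}/D$ satisfy $\sum_A\pi_A\le\gamma^{-2}F^+(z)$.

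*Replacing one row.* In this step, $C_\gamma$ and all implied constants have the form $C\gamma^{-k}$ with $k$ absolute. Let $F$ be either test function at $z$, and let $\widetilde F$ be its value at $z\oplus v$. Let $\xi$ and $\delta$ be the increments of its numerator and denominator, divided by $D$. Iterating $\widetilde F=F+\xi-\delta\widetilde F$ gives

$$\widetilde F=F+\xi-F\delta-\xi\delta+F\delta^2+\delta^2(\widetilde F-F),\qquad|\widetilde F-F|\le|\xi|+|\delta|. \tag{2.5}$$

Both $\xi$ and $\delta$ have the form $\sum_A\pi_Ag_A(\Delta_A)$, where $\Delta_A=\Psi_A(z\oplus v)-\Psi_A(z)\le1$. Here $g_A(0)=0$, and $g_A$ and its first three derivatives are bounded by $C_\gamma$ on $(-\infty,1]$. Put $\rho_A=\sigma(\theta_A)+e_A^2$. By (2.4), the quantity $g_A(\Delta_A)$ is

- $O(\theta_A\wedge1)$;
- a linear form of size $O(\theta_A)$, plus $O(\theta_A^2)$;
- a polynomial in $v$ of degree at most two, plus $O(\rho_A)$.

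For $\theta_A>1$, these statements follow from boundedness of $g_A$. The first two show that a product of such quantities, for cells $A$ and $A'$, is a quadratic form plus $O(\rho_A+\rho_{A'})$. Hölder's inequality bounds $\delta^2|\widetilde F-F|$ by $C_\gamma\sum_A\pi_A\rho_A$. Thus $\widetilde F$ is a polynomial of degree at most two plus $O(\sum_A\pi_A\rho_A)$. Since the first two moments match,

$$|\mathbb EF^\pm(z\oplus\zeta_1/\sqrt n)-\mathbb EF^\pm(z\oplus G/\sqrt n)|\le C_\gamma\,\frac\omega n\,F^+(z).$$

The inequality in (2.5) also gives $\mathbb EF^+(z\oplus G/\sqrt n)\ge(1-C_\gamma\omega^{1/3})F^+(z)$. Under (b), each row replacement therefore multiplies $\mathbb EF^+$ by $1+O(\omega/n)$. For suitable $c$ and $c_0$, summing over the rows yields

$$|\mathbb E_XF^\pm-\mathbb E_GF^\pm|\le\gamma\,\mathbb E_GF^+, \tag{2.6}$$

where the subscripts indicate original and Gaussian samples.

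*The Gaussian sample.* Put $\varphi(y)=\max_{0\le\lambda\le2x}(\lambda y-\lambda^2/2)$ and $P=\mathbb P(H>x)$. Realize $G$ as the normalized sum of the Gaussian rows. By (2.2) and (c), outside an event of probability $\gamma P$ we have $\max_t|V_t^2-1|\le\gamma/x^2$. In that case

$$|u_A-\varphi(H_A)+x^2/2|\le5\gamma\quad\text{for all }A.$$

Convexity gives $\varphi(y)-\varphi(H_A)\ge x\{y-(H_A)_+\}/2$ for $y=x\vee H$. Hence $Y\le C\Gamma\exp\{2\beta(\varphi(y)-x^2/2)\}$.

If $H\le x-10\gamma/x$, then $N=0$ and $F^+\le\gamma Y\le C\gamma\Gamma$. If $H>x+10\gamma/x$, then $N\ge1$ and $Y\le CN\Gamma$, so $1-F^-\le\gamma+C\gamma^2\Gamma$. By (a) and (2.1),

$$\mathbb E_GF^+\le(1+CK\gamma)P,\qquad\mathbb E_GF^-\ge(1-CK\gamma)P.$$

For $s_0=2\gamma$, the event $\Lambda_T>x^2/2$ implies $F^+\ge1/(1+\gamma)$. For $s_0=-\gamma$, the function $F^-$ vanishes off that event. Now apply (2.3), (2.6) and (c). □

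**LEMMA 2.2 (Separated cells).** *Suppose that points in different cells are at distance at least $\delta\in(0,1]$, that $x\ge1$, and that $\log|T|\le Lx^2$. Then (a) holds with $\beta$ and $K$ depending only on $\delta$ and $L$.*

PROOF. Put $y=2x\sqrt{L+1}$ and take $\beta\ge L+2$. The event $H>y$ contributes at most $|T|^2e^{-y^2/2}\le e^{-2x^2}$ to $\mathbb E\Gamma$. Cells with $H_A\le0$ also contribute at most $e^{-2x^2}$. Both amounts are $O(\overline\Phi(x))$.

For integers $0\le k\le xy$, let $E_{tk}$ be the event that $t$ is the maximizer in its cell and

$$Z_t>0,\qquad H\le y,\qquad k\le x\{(x\vee H)-Z_t\}<k+1.$$

Shift $G$ to $G+st$, where $s=2(k+1)/(x\delta^2)$. The coordinate $t$ remains largest in its cell, and it gains at least $s\delta^2/2=(k+1)/x$ on every other cell. On $E_{tk}$ it therefore becomes the overall maximizer, with value above $x$. The Gaussian density ratio is

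$$\exp(sZ_t+s^2/2)\le e^{C_1(k+1)},\qquad C_1=12\sqrt{L+1}/\delta^4,$$

because $s\le4y/\delta^2$. The shifted events are disjoint for different $t$. Thus $\sum_t\mathbb P(E_{tk})\le e^{C_1(k+1)}\mathbb P(H>x)$. Multiply by $e^{-\beta k}$ and sum over $k$, taking also $\beta\ge C_1+1$. □

**LEMMA 2.3 (Duality).** *If $0<\alpha<\kappa_n(R)$, there is a symmetric random vector $W$ with*

$$\|W\|_\infty=1,\qquad\alpha\,\mathbb EWW'\preceq R,\qquad\alpha\max_j\mathbb E|W_j|^q\le n^{1-q/2}.$$

*For any positive semidefinite $R$, the first two properties can be achieved whenever $\alpha>0$ is less than the infimum in (1.3) restricted to $\mu=0$.*

PROOF. As the law of $W$ ranges over distributions on $\{\|u\|_\infty=1\}$, the pairs $\alpha(\mathbb EWW',(\mathbb E|W_j|^q)_j)$ form a compact convex set. Suppose it misses the closed convex set defined by the two inequalities. Strict separation gives $S\succeq0$ and $\mu\ge0$ with

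$$0\le\operatorname{tr}(SR)+n^{1-q/2}\sum_j\mu_j<\alpha\min_{\|u\|_\infty=1}\Big(u'Su+\sum_j\mu_j|u_j|^q\Big).$$

Dividing by the minimum gives $\kappa_n(R)<\alpha$, a contradiction. An independent sign makes $W$ symmetric. The second assertion has the same proof. □

Now let $W$ be bounded and symmetric, and let $0<\alpha\le1$. Suppose that $\Sigma=\alpha\mathbb EWW'\preceq R$ and $\max_j\Sigma_{jj}<1$. Under the *planted law*, a row equals $\sqrt nW$ with probability $\alpha/n$ and otherwise has law $N(0,(R-\Sigma)/(1-\alpha/n))$. This law is centered with covariance $R$. It is admissible for large $n$ if

$$\alpha n^{q/2-1}\max_j\mathbb E|W_j|^q\to0. \tag{2.7}$$

Let $J$ be the number of planted rows and $W_1,\ldots,W_J$ the corresponding copies of $W$. For $J<n$,

$$U_j=\frac{s_jY_j+\sum_{i\le J}W_{ij}}{(v_j^2+\sum_{i\le J}W_{ij}^2)^{1/2}},\qquad s_j^2=(1-\Sigma_{jj})\frac{n-J}{n-\alpha}. \tag{2.8}$$

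Here $Y$ is a Gaussian vector with unit variances and the correlations of $R-\Sigma$, independent of $J$ and the $W_i$. Given $J$, the ratios $v_j/s_j$ obey (2.2) with $n-J$ rows. Let $H'=\max_jY_j$, attained at $j^*$. Independence and symmetry give

$$\mathbb E\Big[\sum_{i\le J}|W_{ij^*}|\ \Big|\ Y\Big]\le\max_j\Sigma_{jj}^{1/2},\qquad\mathbb P\Big(J=1,\ \max_jW_{1j}=\|W_1\|_\infty\Big)\ge\frac\alpha{2e}. \tag{2.9}$$

**LEMMA 2.4 (A planted row changes the tail).** *Let $2<q\le3$ and fix $\alpha\in(0,1]$. Consider a sequence of matrices $R$, thresholds $x\ge1$ and symmetric vectors $W$ with $\|W\|_\infty=1/x$ and $\Sigma=\alpha\mathbb EWW'\preceq R$. For $Z''\sim N(0,\Sigma)$, suppose that*

$$x\,\mathbb E\max_j|Z_j-Z_1|\le0.01,\qquad x\,\mathbb E\|Z''\|_\infty\to0. \tag{2.10}$$

*Put $\eta=x^2\max_j\Sigma_{jj}$ and $n=\lceil(x^q\eta^{-1/2})^{2/(q-2)}\rceil$. Then the planted laws are eventually admissible, $x=o(n^{1/2-1/q})$, and*

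$$\liminf\mathbb P(M>x)/\mathbb P(H>x)>1.$$

PROOF. By (2.10), $\eta\to0$. Both $x^qn^{1-q/2}$ and the left side of (2.7) are $O(\sqrt\eta)$. This proves the first two claims, and shows that $x^3=o(\sqrt n)$. For bounded $J$, (2.2) gives $s_j,v_j=1+o(x^{-2})$ uniformly in $j$, outside an event of probability $o(\overline\Phi(x))$.

Write $Z_j=(1-\Sigma_{jj})^{1/2}Y_j+Z_j''$ with $Y$ and $Z''$ independent. Write also $Y_j=\rho_jY_1+Y_j^\perp$ with $Y^\perp$ independent of $Y_1$. Jensen's inequality and (2.10) give $\mathbb E\max_j|Y_j-Y_1|\le0.02/x$ eventually. Hence

$$\mathbb E\|Y^\perp\|_\infty\le0.02/x,\qquad1-\rho_j\le0.0004/x^2.$$

We have $H\le H'_++\|Z''\|_\infty$ and $H'\le(Y_1)_++\|Y^\perp\|_\infty$. So (2.1) and Gaussian concentration give

$$\mathbb P(H>x)\le(1+o(1))\,\mathbb P(H'>x)\le C\overline\Phi(x). \tag{2.11}$$

Let $E$ be the event that every $Y_j$ lies in $[x-1/(4x),x]$. It occurs if $x-0.2/x\le Y_1\le x-0.05/x$ and $\|Y^\perp\|_\infty\le0.04/x$. Thus $\mathbb P(E)\ge c\overline\Phi(x)$. Suppose that $E$ occurs, $J=1$ and $W_{1j}=1/x$. Off the exceptional event, (2.8) gives

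$$U_j\ge\frac{x+3/(4x)-o(1/x)}{1+1/(2x^2)+o(x^{-2})}>x.$$

Next fix $\varepsilon\in(0,1)$. Off the exceptional event, $U_{j^*}>x$ whenever $H'>x+\varepsilon/x$, $J\le1/\varepsilon$ and $\sum_i|W_{ij^*}|\le\varepsilon/(4x)$. By (2.1) and (2.9), these conditions have joint probability at least $(1-C\varepsilon-o(1))\mathbb P(H'>x)$. They exclude $E$. Letting $\varepsilon\downarrow0$, we get

$$\mathbb P(M>x)\ge(1-o(1))\,\mathbb P(H'>x)+c\alpha\overline\Phi(x).$$

The conclusion follows from (2.11). □

## 3. Two characterizations

A statement holds *uniformly over* a class if it holds uniformly over its matrices and their admissible laws.

### 3.1. Polynomial dimension and arbitrary dependence

**THEOREM 3.1.** *Fix $q>2$ and $a>0$. Let $\mathcal R_n$ be hereditary classes of correlation matrices of order at most $n^a$. The following are equivalent.*

(i) *For some $c>0$, $d_{\rm K}(M,H)=O(n^{-c})$ uniformly over $\mathcal R_n$.*

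(ii) *For some $c>0$, $\mathbb P(M>x)/\mathbb P(H>x)=1+O(n^{-c})$ uniformly over $\mathcal R_n$ and $0\le x\le n^c$.*

(iii) *For some $\rho<1$ and $c>0$,*

$$\boxed{\ \sup\{\kappa_n(R):R\in\mathcal R_n,\ \min_{j,l}R_{jl}\ge\rho\}=O(n^{-c}).\ }$$

PROOF. Assume (iii) with exponent $c_1$, and put $r=1\wedge\sqrt{2(1-\rho)}$. The constraint in (1.3) extends to all $\|u\|_\infty\ge1$. Apply it to $u=L(X_{1t})_{t\in A}/\sqrt n$ and take expectations. For $A$ of diameter at most $r$ and $L\ge1$, this gives

$$n\,\mathbb P\Big(\max_{t\in A}|X_{1t}|\ge\sqrt n/L\Big)\le CL^qn^{-c_1}. \tag{3.1}$$

The same bound holds for Gaussian rows, which are admissible.

*Step 1: thresholds $x\le\eta\sqrt{\log n}$.* Here $\eta>0$ is a small constant. Suppose first that $\mathbb EH\le3\eta\sqrt{\log n}$. By Sudakov's inequality, $T$ is covered by $n^{C\eta^2/r^2}\le n^{c_1/4}$ sets of diameter at most $r$. Put $B=n^{1/2-\varepsilon_1}$, with $\varepsilon_1>0$ small in terms of $q$ and $c_1$. By (3.1), setting entries larger than $B$ in absolute value to zero changes the sample with probability $O(n^{-c_1/2})$.

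Truncation changes the means of the normalized sums by $O(\sqrt nB^{1-q})$ and the covariances by $O(B^{2-q})$. Both are polynomially small. By Bernstein's inequality, with probability $1-O(1/n)$ all truncated normalized sums are $O(\sqrt{\log n})$ and all truncated $V_t$ equal $1+O(n^{-c})$.

We use two results of Chernozhukov, Chetverikov and Kato. For iid centered rows bounded by $2B$ with variances in $[1/2,1]$, the maximum of the normalized sums is within $C\{B^2\log^7(pn)/n\}^{1/6}$ of its Gaussian counterpart in $d_{\rm K}$ (2017, Proposition 2.1). Two centered Gaussian maxima with such variances, whose covariances differ entrywise by at most $\Delta$, are within $C\Delta^{1/3}\{1\vee\log(p/\Delta)\}^{2/3}$ (2015, Theorem 2). Together with (2.1), these give $d_{\rm K}(M,H)=O(n^{-c_2})$, where $c_2>0$ does not depend on $\eta$.

Take $\eta^2<c_2/2$. Since $\mathbb P(H>x)\ge cn^{-\eta^2}$, the relative error is polynomially small as well.

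If $\mathbb EH>3\eta\sqrt{\log n}$, choose $A$ with $2\eta\le\mathbb EH_A/\sqrt{\log n}\le3\eta$. Concentration gives $\mathbb P(H_A\le x)\le n^{-\eta^2/2}$. The preceding case, applied to $A$, shows that both $\mathbb P(M>x)$ and $\mathbb P(H>x)$ equal $1-O(n^{-c})$.

*Step 2: a partition.* Now let $\eta\sqrt{\log n}\le x\le n^\varepsilon$ and $\gamma=n^{-\varepsilon}$, with $\varepsilon$ chosen in Step 3. Fix an integer $k\ge4a/\varepsilon$ and put $\delta=r/(2k)$.

Start with the pool $P=T$ and pick $t\in P$. Some $i\in\{0,\ldots,k-1\}$ satisfies

$$|P\cap B(t,(i+1)\delta)|\le p^{1/k}|P\cap B(t,i\delta)|,$$

since otherwise $|P|>p$. Make the smaller set a cell, remove the larger set from the pool, and continue until the pool is empty. The resulting cells have diameter at most $r$, are $\delta$-separated, and contain at least a fraction $p^{-1/k}$ of the points.

Repeat this procedure on the unassigned points. After at most $1+p^{1/k}\log p$ rounds, $T$ is partitioned. The quantity $\Gamma$ is at most the sum of the corresponding quantities for the rounds. Lemma 2.2, with $L=a/\eta^2$, therefore gives (a) with a fixed $\beta$ and $K=O(n^{\varepsilon/2})$.

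*Step 3: smoothing.* Each $\Lambda_{\{t\}}$ is a $2$-Lipschitz function of $(2x\langle t,s\rangle,4x^2t'Qt)$. Mollify this function at scale $\gamma/4$ to obtain $\Psi_t$ within $\gamma/2$ of $\Lambda_{\{t\}}$. Put

$$\Psi_A=\tau^{-1}\log\sum_{t\in A}e^{\tau\Psi_t},\qquad\tau=2\log(2p)/\gamma.$$

Then $|\Psi_A-\Lambda_A|\le\gamma$. Let $y_t=L\langle t,v\rangle$ with $L=Cx\tau/\gamma$. For large $C$, we have $\tau\{\Psi_t(z\oplus v)-\Psi_t(z)\}=f_t(y_t)$, where $f_t(0)=0$ and the first three derivatives of $f_t$ are bounded by one on $[-1,1]$.

The increment of $\Psi_A$ is $\tau^{-1}\log\sum_tw_te^{f_t(y_t)}$, with probability weights $w_t$ depending on $z$. Taylor's theorem and Hölder's inequality give the pointwise bounds in (2.4), with $e=0$ and

$$\theta=\begin{cases}C(\sum_tw_t|y_t|^3)^{1/3},&\max_{t\in A}|y_t|\le1,\\ C(1+\sum_tw_ty_t^2)^{1/2},&\text{otherwise.}\end{cases}$$

Moreover, $\sigma(\theta)\le C\sum_tw_t\sigma(|y_t|)+C\mathbf 1\{\max_{t\in A}|y_t|>1\}$. Since $\sigma(y)\le y^{q\wedge3}$, (3.1) permits

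$$\omega=CL^q\big(n^{1-(q\wedge3)/2}+n^{-c_1}\big),\qquad L\le Cn^{3\varepsilon}\log n.$$

For $\varepsilon$ small in terms of $q$ and $c_1$, condition (b) and the second part of (c) hold for large $n$. Hoeffding's inequality for $X_{it}^2\wedge B_0$, with $B_0$ a large constant, gives $\mathbb P(\min_tV_t<1/2)\le pe^{-cn}$. This completes (c).

Lemma 2.1 now bounds the relative error by $O(n^{-\varepsilon/2})$. With Step 1, this proves (ii). It also proves (i), since both tails are negligible beyond $n^\varepsilon$ by monotonicity.

*Step 4: necessity.* If (iii) fails, then along a subsequence there are $R\in\mathcal R_n$ with $\min_{j,l}R_{jl}\to1$ and $\kappa_n(R)\ge n^{-o(1)}$. Take $W_0$ from Lemma 2.3 with $\alpha_0=(\kappa_n(R)\wedge1)/2$. Use the planted law with

$$W=(\log n)W_0,\qquad\alpha=\alpha_0(\log n)^{-q-1}=n^{-o(1)}.$$

Then $\Sigma\preceq R$, (2.7) holds, and $\max_j\Sigma_{jj}\le(n^{1-q/2}/\alpha_0)^{2/q}=O(n^{-c})$. By (2.2) and (2.9), with probability $1-O(n^{-c})$ we have

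$$s_j,v_j=1+O(n^{-c})\ \text{ for all }j,\qquad\|Y\|_\infty\le C\sqrt{\log n},\qquad\sum_i|W_{ij^*}|\le n^{-c}.$$

On this event $M\ge H'-O(n^{-c})$. If also $J=1$ and $W_{1j}=\log n$, then $U_j=1+o(1)$. The covariances of $Y$ and $Z$ differ entrywise by $O(n^{-c})$. By (2.1), (2.9) and the Gaussian comparison in Step 1,

$$\mathbb P(M>1/2)-\mathbb P(H>1/2)\ge\frac\alpha{2e}\,\mathbb P(H\le1/2)-O(n^{-c}).$$

Write $Z_j=R_{1j}Z_1+Z_j^\perp$, and put $w=2\mathbb E\|Z^\perp\|_\infty=o(\sqrt{\log n})$. If $Z_1\le-2w$ and $\|Z^\perp\|_\infty\le w$, then $H\le0$. Thus $\mathbb P(H\le1/2)\ge\overline\Phi(2w)/2=n^{-o(1)}$. The error at $x=1/2$ is at least $n^{-o(1)}$, so both (i) and (ii) fail. □

**COROLLARY 3.2.** *In the setting of Theorem 3.1:*

1. *Statements (i)–(iii) hold if, for some $\rho<1$ and $c>0$, each row of each $R\in\mathcal R_n$ has at most $n^{q/2-1-c}$ entries that are at least $\rho$.*
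2. *Let $a>q/2-1$ and $s>0$. For the class of all correlation matrices of order at most $n^a$ and rank at most $n^s$, statements (i)–(iii) hold if and only if $s<1-2/q$.*

PROOF. Taking $S=0$ and $\mu_j=1$ gives $\kappa_n(R)\le pn^{1-q/2}$. This proves the first assertion.

If $R$ has rank $m$, the theorem of Kiefer and Wolfowitz (1960) provides probability weights $w_j$ with $\|u\|_\infty^2\le m\sum_jw_ju_j^2$ on the range of $R$. The vector $W$ in Lemma 2.3 lies in that range. Hence $1\le m^{q/2}n^{1-q/2}/\alpha$ for every $0<\alpha<\kappa_n(R)$. It follows that $\kappa_n(R)\le m^{q/2}n^{1-q/2}$, which proves sufficiency.

For necessity, take $m=\lfloor n^{1-2/q}\rfloor-1$ and $p=\lceil m^{q/2}\rceil$. Random signs produce $p$ unit vectors in $\mathbb R^m$ whose Gram matrix $R_0$ has off-diagonal entries $O(\sqrt{\log m/m})$. Put $R=(1-\delta)\mathbf 1\mathbf 1'+\delta R_0$ with $\delta=1/\log n$. Average the constraint in (1.3) over the columns of $R_0$. Since $R_0^2/p\preceq R_0\preceq R/\delta$,

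$$1\le\operatorname{tr}(SR)/\delta+C(\log m/m)^{q/2}\sum_j\mu_j.$$

Thus $\kappa_n(R)\ge c(\log n)^{-q/2}$, while all entries of $R$ tend to one. □

### 3.2. Unrestricted dimension and the full range

Let $\mathcal R$ be a hereditary class that does not depend on $n$. Let $N(\rho,r)$ be the least number of sets of diameter at most $r$ that suffices to cover $\{s\in T:|\langle s,t\rangle|\ge\rho\}$, for every $R\in\mathcal R$ and $t\in T$. We assume

$$\rho\log N(\rho,r)\to0\quad\text{as }\rho\downarrow0,\qquad\text{for each }r>0. \tag{3.2}$$

For a continuous stationary kernel $K$, this follows from the condition $K(s)\log|s|\to0$ of Berman (1964). It also holds for every fixed kernel whose Gaussian process is bounded, including the kernel in Theorem 4.1 of W. B. Wu (2026).

An *ellipsoid of size $h$* is a set $\{S^{1/2}u:|u|\le1\}$ with $S\succeq0$ and $\operatorname{tr}S\le h^2$. A vector $t$ belongs to it exactly when $\langle t,v\rangle^2\le v'Sv$ for all $v$. Given ellipsoids with matrices $S_k$ and sizes $h_k$, Cauchy–Schwarz shows that their Minkowski sum lies in the ellipsoid with matrix $(\sum_kh_k)\sum_kS_k/h_k$. This ellipsoid has size $\sum_kh_k$ and also contains their union.

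Let $\mathcal N(A,h)$ be the least number of translates of a *single* ellipsoid of size $h$ that cover $A$.

**THEOREM 3.3.** *Let $2<q\le3$, and let $\mathcal R$ be a hereditary class satisfying (3.2). Then (1.2) holds uniformly over $\mathcal R$ if and only if*

$$\boxed{\ \sup_{R\in\mathcal R}\ \sup_{t\in T}\ \sup_{0<r\le1}\mathcal N(B(t,r),\varepsilon r)<\infty\quad\text{for every }\varepsilon>0.\ } \tag{3.3}$$

*In particular, the answer depends on neither $q$ nor $b$.*

PROOF. Call $\mathcal R$ *doubling* if each ball of radius $r\le1$ is covered by a bounded number of balls of radius $r/2$. Such a ball then contains at most $C(r/\delta)^D$ points that are $\delta$-separated, for $\delta\le r$ and a constant $D$. Dudley's inequality gives

$$\mathbb E\max_{s\in B(t,r)}|Z_s-Z_t|\le Cr. \tag{3.4}$$

Assume (3.3). Taking $\varepsilon=1/4$ shows that $\mathcal R$ is doubling. For $A\subset B(t,r)$, choose one point of $A$ in each occupied translate. This gives $F\subset A$ with $|F|\le m_\varepsilon$, and $S\succeq0$ with $\operatorname{tr}S\le\varepsilon^2r^2$, such that each $s\in A$ has an $f\in F$ satisfying

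$$|\langle s-f,v\rangle|\le2|S^{1/2}v|\quad\text{for all }v. \tag{3.5}$$

It suffices to prove convergence along sequences of matrices, laws and thresholds with $x$ either bounded or tending to infinity.

*Step 1: bounded thresholds.* Suppose that $\mathbb EH\le w$ for a constant $w$. By Sudakov's inequality, boundedly many unit balls cover $T$. Hence (3.5) holds for $A=T$ with $\operatorname{tr}S\le\varepsilon^2$ and $|F|$ bounded.

Replace each $s$ by its $f$ in the normalized sums, in $V_s$ and in $Z_s$. In each case the maximal change has $L^2$ norm at most $2\varepsilon$. On $F$, Lyapunov's central limit theorem and the law of large numbers apply. Letting $\varepsilon\downarrow0$ and using (2.1) gives $\mathbb P(M>x)-\mathbb P(H>x)\to0$.

If $\mathbb EH>w$, apply this to a subset with $w-1\le\mathbb EH_A\le w$. For large $w$, both tails are then at least $1-e^{-(w-1-x)^2/2}-o(1)$. Since $w$ is arbitrary and $\mathbb P(H>x)\ge\overline\Phi(x)$, the ratio tends to one.

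*Step 2: reduction when $x\to\infty$.* Fix a small $\eta>0$. If $\mathbb P(H>x)>1-\eta$, some subset has $\mathbb P(H_A>x)\in[1-2\eta,1-\eta]$, because one point adds at most $\overline\Phi(x)$. The result for that subset gives $\mathbb P(M>x)\ge1-2\eta-o(1)$. We may therefore assume that $\mathbb P(H>x)\le1-\eta$. Concentration then gives $\mathbb EH\le2x$ eventually. The second part of (c) follows for fixed $\gamma$, since $x^3=o(\sqrt n)$.

Cover $T$ by $e^{Cx^2}$ unit balls and apply (3.5) to each with $\varepsilon=1/20$. For every $s$ assigned to $f$,

$$|\langle s,\zeta_i\rangle|\ge\big\{(|\langle f,\zeta_i\rangle|\wedge B_0)-2|S^{1/2}\zeta_i|\big\}_+.$$

For a large constant $B_0$, the right side is bounded and has $L^2$ norm at least $0.8$. Hoeffding's inequality gives $\mathbb P(\min_tV_t<1/2)\le Ce^{Cx^2-cn}$. This proves (c).

*Step 3: counting cells.* Take a maximal $1/x$-separated set $T_0\subset T$, with cells $A\subset B(t,1/x)$ for $t\in T_0$. Put $\mu=|T_0|\overline\Phi(x)$.

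For the cell at $t$, we have $(H_A)_+\le(Z_t)_++\xi$, where $\xi=\max_{s\in A}|Z_s-\langle s,t\rangle Z_t|$ is independent of $Z_t$. By (3.4) and concentration, $\mathbb Ee^{2x\xi}\le C$. With $\beta=2$, the cell contributes at most

$$C\,\mathbb E\min\{1,e^{2x((Z_t)_+-x)}\}\le C\overline\Phi(x)$$

to $\mathbb E\Gamma$. Thus $\mathbb E\Gamma\le C\mu$.

We compare $\mu$ with $\mathbb P(H>x)$ by the second moment method. Considering $Z_s+Z_t$ gives

$$\mathbb P(Z_s>x,\ Z_t>x)\le\overline\Phi(x)e^{-x^2|s-t|^2/8}.$$

By (3.2), there is $\rho_x=o(x^{-2})$ with $\log N(\rho_x,1)=o(x^2)$. Fix $t\in T_0$ and sum over $s\in T_0$. Points with $|s-t|\le1$ contribute $O(\overline\Phi(x))$, by doubling. There are at most $Cx^DN(\rho_x,1)=e^{o(x^2)}$ further points with $\langle s,t\rangle\ge\rho_x$, and they contribute $o(\overline\Phi(x))$.

For each remaining point, the joint tail is at most $(1+o(1))\overline\Phi(x)^2$. Indeed, its derivative in the correlation is the bivariate normal density at $(x,x)$. That density is positive, and is $O(x^2\overline\Phi(x)^2)$ for correlations in $[0,\rho_x]$. Therefore

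$$\mathbb P(H>x)\ge\frac{\mu^2}{C\mu+(1+o(1))\mu^2}.$$

The left side is at most $1-\eta$, so $\mu$ is bounded. It follows that $\mu\le C_\eta\mathbb P(H>x)$. Thus (a) holds with $\beta=2$ and a constant $K=K(\eta)$.

*Step 4: smoothing.* Fix $\gamma$ and $\varepsilon$, and apply (3.5) to a cell with $r=1/x$. Define a linear map by

$$Lv=u=(u_1,u_2),\qquad u_1=3x(\langle f,v\rangle)_{f\in F},\qquad u_2=6xS^{1/2}v.$$

Then $|\lambda\langle t,v\rangle|\le|Lv|$ for $t\in A$ and $0\le\lambda\le2x$. So $\lambda t=L'w$ for some $|w|\le1$. It follows that $\Lambda_A(s,Q)=g(Ls,LQL')$, where $g$ is convex and $2$-Lipschitz in the Euclidean norm on vector–matrix pairs.

The Moreau envelope $\min_{y'}\{g(y')+4|y-y'|^2/\gamma\}$ lies within $\gamma/4$ of $g(y)$. Its gradient is bounded by $2$ and is $(8/\gamma)$-Lipschitz. Convolve it in the $u_1$ coordinates with $N(0,\varsigma^2I)$, where $\varsigma=\gamma/(4\sqrt{m_\varepsilon})$. Then convolve in all coordinates with a smooth kernel of radius $\gamma/8$. The result $\psi$ is within $\gamma$ of $g$ and satisfies

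$$|\nabla\psi|\le2,\qquad\|\nabla^2\psi\|\le8/\gamma,\qquad\|\nabla^3\psi[h_1,\cdot,\cdot]\|\le8|h_1|/(\gamma\varsigma)$$

for $h_1$ in the $u_1$ coordinates. Put $\Psi_A=\psi(Ls,LQL')$.

Adding $v$ changes the argument of $\psi$ by $h=(u,uu')$. Split $h=h_1+h_2$, where $h_1$ is the $u_1$ part, so that $|h_2|^2=|u_2|^2+|u|^4$. Take

$$P_1=\nabla\psi\cdot(u,0),\qquad P_2=\nabla\psi\cdot(0,uu')+\tfrac12\nabla^2\psi[(u,0),(u,0)].$$

In Taylor's formula, use the third derivative on terms containing $h_1$, and the Hessian bound on the term in $(h_2,h_2)$. For $|u|\le1$, the remainder is at most $C|u|^3/(\gamma\varsigma)+C|u_2|^2/\gamma$. It is also at most $C|u|^2/\gamma$. Use the first bound if $|u_1|>|u_2|$ and the second otherwise. This gives

$$|\text{remainder}|\le C|u_1|^3/(\gamma\varsigma)+C|u_2|^2/\gamma.$$

Hence the pointwise bounds in (2.4) hold with $e=C|u_2|/\gamma$ and $\theta=e+C|u_1|/\varsigma$.

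For either row law, $n\mathbb E|u_2|^2\le36\varepsilon^2$ and $n\mathbb E|u_1|^q\le Cm_\varepsilon^{q/2}x^qn^{1-q/2}\to0$. Since $\sigma(y)\le y^2\wedge y^q$, we may take

$$\omega=C\varepsilon^2/\gamma^2+o(1),$$

where $C$ does not depend on $m_\varepsilon$. Choosing $\varepsilon$ small in terms of $\gamma$ proves (b). Lemma 2.1 bounds the limiting relative error by $CK(\eta)\gamma$. Letting $\gamma\downarrow0$ and then $\eta\downarrow0$ proves sufficiency.

*Step 5: doubling is necessary.* Assume now that (1.2) holds uniformly. If doubling fails, there are balls of radii $r\le1$ containing $r/2$-separated sets of diverging size. By (3.2), $r\to0$.

Ramsey's theorem gives subsets of size $p$ whose squared distances all equal $\delta^2(1+O(p^{-2}))$, for some $\delta\in[r/2,2r]$. Here $p\to\infty$ as slowly as we wish. Their Gram matrices eventually satisfy $R\succeq(\delta^2/4)I$. Take $x=c/(\delta\sqrt{\log p})$ with $c$ small, and let $p$ grow slowly enough that $x\ge1$.

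Let $W$ be uniform on the $2p$ signed coordinate vectors of length $1/x$, and take $\alpha=1$. Then $\Sigma=I/(px^2)\preceq R$ eventually, and (2.10) holds. Lemma 2.4 contradicts (1.2).

*Step 6: (3.3) is necessary.* We may now use doubling and (3.4). Suppose that (3.3) fails along balls of radii $r$, and put $x=1/r$. Cover each by boundedly many balls of radius $cr$, with $c$ small enough for the first condition in (2.10). Ellipsoid covers of the smaller balls can be combined. So one of these balls, say $A$, satisfies $\mathcal N(A,\varepsilon/x)\to\infty$ for some fixed $\varepsilon\in(0,1)$. Let $R$ be its Gram matrix.

Fix $\delta\in(0,1)$. Let $\Pi$ be the projection onto the orthogonal complement of a $\delta/x$-net of $A$ of bounded size. The Gram matrix $R^\circ$ of $(\Pi t)_{t\in A}$ satisfies $R^\circ\preceq R$. Put

$$h^2=\inf\{\operatorname{tr}(SR^\circ):S\succeq0,\ u'Su\ge\|u\|_\infty^2\text{ for all }u\}.$$

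We claim that $h\ge\varepsilon/(2x)$ eventually. Let $B$ be the matrix with rows $(\Pi t)'$. For feasible $S$, the set $\Pi A$ lies in the ellipsoid with matrix $B'SB$, whose trace is $\operatorname{tr}(SR^\circ)$. The set $(I-\Pi)A$ has bounded dimension and diameter at most $2/x$, so boundedly many translates of an ellipsoid of size $\varepsilon/(2x)$ cover it. If $h<\varepsilon/(2x)$, adding the two ellipsoids would bound $\mathcal N(A,\varepsilon/x)$. This proves the claim. It remains true if $\delta\to0$ slowly enough.

Put $\alpha=\varepsilon^2/8$. Apply the second part of Lemma 2.3 to $R^\circ$ with intensity $\alpha/x^2$, and divide the resulting vector by $x$. This gives a symmetric $W$ with $\|W\|_\infty=1/x$ and $\Sigma\preceq R^\circ\preceq R$. All vectors in $\Pi A$ have length at most $\delta/x$. By doubling and Dudley's inequality,

$$x\,\mathbb E\|Z''\|_\infty\le x\,\mathbb E\max_{t\in A}|\langle\Pi t,G\rangle|\le C\int_0^\delta\sqrt{\log(2/u)}\,du\to0.$$

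Lemma 2.4 again contradicts (1.2). □

## 4. A single stationary kernel

Let $K(s)=\int_{\mathbb R^d}\cos\langle\lambda,s\rangle f(\lambda)\,d\lambda$, where $f$ is an even probability density with

$$f(\lambda)\asymp(1+|\lambda|)^{-d-2\nu},\qquad\nu>0. \tag{4.1}$$

Matérn kernels of smoothness $\nu$ have this form. Let $\mathcal R_K$ consist of the matrices $(K(s_j-s_l))$ for all finite sets of sites in $\mathbb R^d$. Their number, spacing and extent are unrestricted.

**THEOREM 4.1.** *Let $2<q\le3$ and assume (4.1). Then (1.2) holds uniformly over $\mathcal R_K$ if and only if $\nu>d/2$. If $\nu\le d/2$, it fails along a subsequence at $x=1$, for grids of $p\asymp n^{q-2}$ sites in a fixed cube.*

PROOF. Represent a site $s$ by $t_s=e^{i\langle\cdot,s\rangle}$ in the real Hilbert space underlying complex $L^2(f)$. Ellipsoids in this space can be projected onto the span of a finite design without increasing their size.

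The map $s\mapsto t_s$ is uniformly Hölder continuous, and hence so is $K$. Also $K\in L^2$, because $f\in L^2$. Therefore $\{|K|\ge\rho\}$ meets at most $C\rho^{-C}$ unit cubes, and (3.2) holds.

Suppose that $\nu>d/2$. For $0<h\le1$, let $\varrho(h)$ equal $h^\nu$, $h\sqrt{\log(e/h)}$ or $h$, according as $\nu<1$, $\nu=1$ or $\nu>1$. Then

$$\varrho(h)^2\asymp h^2\int_{|\lambda|\le1/h}|\lambda|^2f(\lambda)\,d\lambda,\qquad\varrho(h)\ge h^\nu.$$

Restricting the spectral integral to $|\lambda|\le1\vee|s|^{-1}$ gives $|t_s-t_0|\ge c\varrho(|s|\wedge1)$. So the sites in a ball of radius $r\le1$ lie in boundedly many cubes of side $h\le1$, with $\varrho(h)\le Cr$. For $r$ bounded away from zero, this uses the bound on $\{K\ge1/2\}$. It suffices to treat one such cube $Q$.

Let $s\mapsto a_s$ be a smooth Hilbert-valued map with $|\partial^{\mathbf i}a_s|\le A\Omega^{|\mathbf i|}$ for all multi-indices $\mathbf i$, where $\Omega h$ is a positive integer. Sobolev's inequality on subcubes of side $1/\Omega$ gives

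$$\sup_{s\in Q}\langle a_s,v\rangle^2\le C\sum_{|\mathbf i|\le d}\Omega^{d-2|\mathbf i|}\int_Q\langle\partial^{\mathbf i}a_s,v\rangle^2ds. \tag{4.2}$$

The right side is a quadratic form with trace at most $C(\Omega h)^dA^2$. Thus $\{a_s:s\in Q\}$ lies in an ellipsoid of size $C(\Omega h)^{d/2}A$.

Apply this to the part of $t_s$ with $2^{k-1}/h<|\lambda|\le2^k/h$. The resulting size is $Ch^\nu2^{k(d/2-\nu)}$. Since $\nu>d/2$, the sum over $k>k_0$ is at most $\varepsilon r/2$ for some $k_0=k_0(\varepsilon)$.

Let $t_s^0$ be the part with $|\lambda|\le2^{k_0}/h$. By (4.2), its first derivatives on $Q$ lie in one ellipsoid of size $C(k_0)\varrho(h)/h$. Divide $Q$ into $m^d$ equal cubes. The differences $t_s^0-t_{s'}^0$ within all these cubes then lie in one ellipsoid of size $C(k_0)\varrho(h)/m$. This is at most $\varepsilon r/2$ for some $m=m(\varepsilon)$. Hence (3.3) holds, and Theorem 3.3 applies.

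Suppose now that $\nu\le d/2$. By Dudley's inequality, there is a fixed cube with a corner at the origin on which $\mathbb E\sup_s|Z_s-Z_0|\le0.01$. Take the $p\asymp m^d$ points of $m^{-1}\mathbb Z^d$ in that cube. Parseval's identity gives

$$u'Ru\ge\int_{[-\pi m,\pi m]^d}\Big|\sum_ju_je^{i\langle\lambda,s_j\rangle}\Big|^2f(\lambda)\,d\lambda\ge cm^{-2\nu}|u|^2.$$

Thus $R\succeq(\alpha/p)I$ for a fixed $\alpha\in(0,1]$. Apply Lemma 2.4 with $x=1$ and $W$ uniform on the signed coordinate vectors. Here $\eta=\alpha/p$, so $p\asymp n^{q-2}$. □

Marginal moments are therefore insufficient for the exponential kernel on the line, for Matérn smoothness $1$ in the plane and for smoothness $3/2$ in space. In each case any larger smoothness suffices, with no assumption on the joint tails of the observations.

## 5. Implications and scope

Let $M^*$ be the maximum computed after multiplying the rows by independent fair signs. Let $F^*$ be its distribution function given the data.

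**COROLLARY 5.1.** *Assume the hypotheses of Theorem 3.1 with (iii), or those of Theorem 3.3 with (3.3). Then the respective approximations also hold for absolute maxima and for Student statistics. Moreover, uniformly over the class,*

$$\sup_{0\le x\le x_n}|F^*(x)-\mathbb P(M\le x)|\to0\quad\text{in probability},$$

*with $x_n=\infty$ in the first setting and $x_n=o(n^{1/2-1/q})$ in the second.*

PROOF. For absolute maxima, replace $T$ by $T\cup(-T)$. Block diagonal choices of $S$ show that $\kappa_n$ is subadditive over unions of coordinates, so (iii) is preserved. Condition (3.2) is preserved too. A ball of radius $r$ in the union lies in two balls of radius $2r$ in $\pm T$. This preserves (3.3), using (3.2) when $r>1/2$.

A Student statistic exceeds $x$ exactly when $U_j>x\{n/(n-1+x^2)\}^{1/2}$, with the usual infinite value for a constant nonzero column. By (2.1), this change of threshold is negligible.

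Finally, take two independent sequences of signs $\epsilon_i,\epsilon_i'$. The rows $(\epsilon_iX_i,\epsilon_i'X_i)$ are admissible for the block diagonal matrix $\operatorname{diag}(R,R)$, which inherits either criterion. Hence $\mathbb EF^*(x)^k-\mathbb P(H\le x)^k\to0$ for $k=1,2$, uniformly in the stated range. This is the two-copy argument of Hoeffding (1952). Chebyshev's inequality at finitely many quantiles of $H$ and at the endpoints, followed by monotonicity, completes the proof. □

Thus sign flips calibrate the maximum test of a zero mean in these settings, without symmetry of the data or knowledge of $R$.

The first criterion also locates Wu's polynomial-dimensional example. Testing (1.3) on coordinate vectors gives

$$\kappa_n(R)\ge p\min\{\lambda_{\min}(R),\,n^{1-q/2}\}.$$

In that example this bound diverges, while all correlations tend to one. The same bound shows that a small independent noise variance $v$ added to a smooth kernel leaves room for a counterexample, once a shrinking neighborhood contains $\max\{1/v,n^{q/2-1}\}$ sites and the dimension is polynomial.

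Three limits should be kept in view. Both characterizations concern the worst admissible law, and a particular law may behave well when a criterion fails. Theorem 3.1 decides whether a polynomial rate exists, but it neither finds the best exponent nor decides slower convergence; for classes defined only by a gap, Su and Zhao (2026) give the finer answer. Finally, we do not characterize the full range (1.2) for classes that violate (3.2).
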